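\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,natbib}
\newtheorem{Definition}{Definition}[section]
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathrm{E}}
\newcommand{\dif}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\pf}[1]{\medskip\noindent\textbf{Proof#1.}\ }
\newcommand{\done}{\hfill$\square$}

\begin{document}
\title{The exact worst-case loss of threshold dividend strategies in a regime-switching diffusion with financing and non-concave drift}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider financing and dividend distribution, with proportional costs and a bounded dividend rate, for a general diffusion with $N$ regimes whose drift has slope at most the discount rate. Threshold strategies are known to be optimal when the drift is concave. We measure the departure from concavity by a number $\rho\ge1$ and determine exactly how much the best threshold strategy can lose, the loss being additive and uniform in the initial state. The answer is zero for one regime. For $\rho>1$ it takes one explicit positive value for two regimes, and a single larger value for all $N\ge3$. No fixed number of dividend bands improves it. The extremal models for $N\ge3$ have negative drift at zero. If such models are excluded, the constants remain exact for $N\le2$ and in the limit $N\to\infty$.
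\end{abstract}

\section{Introduction}

Much of the literature on dividend optimization looks for conditions under which a simple strategy is optimal. For a diffusion with one regime, the main such condition is that the slope of the drift does not exceed the discount rate. \citet{ShreveLehoczkyGaver1984} use it for absorbed and for reflected diffusions, and \citet{ZhuYang2016b} treat growth restricted diffusions with capital injections and bankruptcy. \citet{Guerin2026} assume in addition that the drift is concave, and allow a surplus-dependent bound on the dividend rate. In a model without injections, \citet{Gao2026} show that no single threshold need be optimal when the coefficients jump at a given surplus level.

A second line of work lets the coefficients depend on an external Markov environment. \citet{SotomayorCadenillas2011} and \citet{JiangPistorius2012} study modulated Brownian motions, and \citet{ZhuChen2013} study modulated general diffusions. Capital injections are included by \citet{NobaPerezYu2020}, \citet{Mata2023} and \citet{Noba2026} for Markov additive processes, whose coefficients do not depend on the surplus. The work closest to ours is \citet{ZhuYang2016a}. It proves that regime-dependent thresholds, together with minimal injections at zero, are optimal for a general regime-switching diffusion with a bounded dividend rate. The drift there satisfies the slope condition, is nonnegative at zero, and is concave. A solvability condition on an ordinary differential equation is also imposed.

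Less is known about the cost of using a simple strategy where it is not optimal. \citet{EisenbergKruhner2018} estimate this cost under exponential utility, and \citet{CohenYoung2020} bound it for a barrier strategy in the diffusion scaling of the Cram\'er--Lundberg model. We know of no earlier bound, upper or lower, for regime-switching diffusions with non-concave drift.

Our aim is to find out exactly how much of the theorem of \citet{ZhuYang2016a} survives without concavity. Let $\mu(x,i)$ be the drift and $\delta_i$ the discount rate in regime $i$, and suppose that
\[
0\le \delta_i-\mu'(x,i)\le\rho\,\big(\delta_i-\mu'(y,i)\big)\qquad\text{for }x\le y .
\]
The concave case is $\rho=1$. Let $K>1$ be the cost of injecting one unit divided by the proceeds of paying one unit out. We take the largest loss of a strategy over all initial states, in units of a perpetuity paid at the maximal dividend rate and discounted at the lowest rate. The supremum, over all such models with $N$ regimes, of the loss of the best threshold strategy is then the number $\alpha_N$ given by
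\[
\alpha_1=0,\qquad \frac{K}{1-\alpha_2}-1=\rho\Big(\frac{K}{1+\alpha_2}-1\Big),\qquad
\frac{K}{1-\alpha_N}=\Big(\frac{K}{1+\alpha_N}\Big)^{\rho}\quad(N\ge3).
\]
The same supremum is obtained when any fixed number of dividend bands is allowed. A dividend rate that increases gradually with the surplus does better, and we find its exact constant too. At $\rho=1$ we recover the optimality theorem of \citet{ZhuYang2016a}, for continuously differentiable coefficients and without the solvability condition.

We place no restriction on the sign of the drift at zero. This freedom is used in the lower bound for fixed $N\ge3$. The lower bounds for $N=2$ and for $N\to\infty$ need only one drift, which vanishes at zero, and a volatility that switches between two constants.

Section 2 sets up the model and the loss criterion. In Section 3 an auxiliary boundary value problem yields a two-point inequality that replaces concavity of the value function. Section 4 contains the upper bounds and the examples that match them, and Section 5 concludes. The proofs are collected in the Appendix.

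\section{Problem Formulation}

Let $W$ be a standard Brownian motion and $\xi$ an independent Markov chain on $\cS=\{1,\dots,N\}$ with intensity matrix $Q=(q_{ij})$. We use the augmented filtration of $(W,\xi)$. For a function $g$ on $[0,\infty)\times\cS$, primes denote derivatives in the first variable, and
$Qg(x,i)=\sum_{j\ne i}q_{ij}(g(x,j)-g(x,i))$.
The functions $\mu(\cdot,i)$ and $\sigma(\cdot,i)>0$ are Lipschitz and continuously differentiable on $[0,\infty)$. We write $a=\sigma^2/2$.

Fix a maximal dividend rate $\bar l>0$, a financing cost $c\in[0,1)$ and a dividend cost $d\ge0$, with $c+d>0$. A strategy $\pi$ consists of a progressively measurable dividend rate $l_t\in[0,\bar l]$ and an adapted nondecreasing c\`adl\`ag injection process $C$ with $C_{0-}=0$. It is \emph{admissible} if the surplus
\[
\dif X^\pi_t=\big(\mu(X^\pi_t,\xi_t)-l_t\big)\dif t+\sigma(X^\pi_{t-},\xi_{t-})\dif W_t+\dif C_t,\qquad X^\pi_{0-}=x,
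\]
stays nonnegative. Given discount rates $\delta_i>0$, put $\Lambda_t=\int_0^t\delta_{\xi_s}\dif s$. The return and the value function are
\[
R_\pi(x,i)=\E_{(x,i)}\bigg[\int_0^\infty \frac{e^{-\Lambda_t}l_t}{1+d}\dif t-\int_{[0,\infty)}\frac{e^{-\Lambda_t}}{1-c}\dif C_t\bigg],\qquad V=\sup_{\pi\text{ admissible}}R_\pi .
\]
A \emph{model} is a choice of $(Q,\mu,\sigma,(\delta_i))$. We set
\[
K=\frac{1+d}{1-c},\qquad \underline\delta=\min_i\delta_i,\qquad A=\frac{\bar l}{\underline\delta(1+d)},\qquad k(x,i)=\delta_i-\mu'(x,i).
\]
No strategy collects dividends worth more than $A$.

\medskip
\noindent\textbf{Condition G}: $k(x,i)\ge0$ for all $x\ge0$ and $i\in\cS$.

\smallskip
\noindent\textbf{Condition C$_\rho$}: $k(x,i)\le\rho\,k(y,i)$ for all $0\le x\le y$ and $i\in\cS$.

\medskip
Here $1\le\rho<\infty$. Condition G is Condition 2 of \citet{ZhuYang2016a}, and Condition C$_1$ says that the drift is concave. Every model with $\inf k>0$ satisfies Condition C$_\rho$ with $\rho=\sup k/\inf k$. Let $\mathcal M(N,\rho)$ be the set of models with $N$ regimes that satisfy Conditions G and C$_\rho$.

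\begin{Definition}
A \emph{rule} is a Borel function $\theta:[0,\infty)\times\cS\to[0,1]$. Let $\Pi(\theta)$ be the set of admissible strategies with $l_t=\bar l\theta(X^\pi_t,\xi_t)$ and arbitrary injections. Let $\pi^\theta\in\Pi(\theta)$ be the strategy that injects only to reflect the surplus at $0$. For an integer $n\ge1$ we consider the following classes:
\begin{itemize}
\item[(i)] $\mathcal T$, the threshold rules $\theta(x,i)=I\{x\ge b_i\}$ with $0\le b_i<\infty$;
\item[(ii)] $\mathcal I$, the rules that are nondecreasing in $x$;
\item[(iii)] $\mathcal G_n$, the rules whose total variation in $x$ is at most $n$ in each regime;
\item[(iv)] $\mathcal B_n$, the band rules, that is, the rules in $\mathcal G_n$ with values in $\{0,1\}$.
\end{itemize}
The \emph{loss} of a class $\Theta$ of rules in a given model is
\[
L(\Theta)=\frac1A\ \inf_{\theta\in\Theta,\ \pi\in\Pi(\theta)}\ \sup_{x\ge0,\ i\in\cS}\big(V(x,i)-R_\pi(x,i)\big).
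\]
\end{Definition}

Clearly $\mathcal T\subset\mathcal B_n$ and $\mathcal T\subset\mathcal I\subset\mathcal G_n$. Our objective is to compute the supremum of $L(\Theta)$ over $\mathcal M(N,\rho)$ for each of the four classes.

\begin{Remark}
The strategy $\pi^\theta$ exists for every rule, by the transformation of \citet{Zvonkin1974}. In a fixed regime, the scale function $x\mapsto\int_0^x\exp(-\int_0^y(\mu-\bar l\theta)/a)\dif y$ has a positive, locally Lipschitz derivative. It turns the reflected equation into one with no drift and a locally Lipschitz volatility, which has a unique strong solution. Linear growth of $\mu$ and $\sigma$ prevents explosion of the surplus. The solutions are concatenated at the jumps of $\xi$.
\end{Remark}

\section{An Auxiliary Boundary Value Problem}\label{sec3}

The fixed point argument of \citet{JiangPistorius2012} and \citet{ZhuYang2016a} works in a class of concave functions, which is not available here. We treat all regimes at once, on a bounded interval and with slightly larger discount rates. For $r\ge1$ consider
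\begin{equation}\label{aux}
\begin{gathered}
av''+\mu v'-(\delta_i+1/r)v+Qv+\bar l(1-v')^+=0\quad\text{on }[0,r]\times\cS,\\
v'(0,i)=K,\qquad v'(r,i)=0 .
\end{gathered}
\end{equation}

\begin{Lemma}\label{exist}
Problem \eqref{aux} has a $C^2$ solution $v_r$. The functions $v_r$ are bounded uniformly in $r$. On each bounded set, so are $v_r'$ and $v_r''$.
\end{Lemma}

\begin{Definition}
For $s\in[0,K]$ let
\[
\Phi_1(s)=s,\qquad \Phi_2(s)=\frac{Ks}{s+\rho(K-s)},\qquad \Phi_N(s)=K\Big(\frac sK\Big)^\rho\quad(N\ge3).
\]
\end{Definition}

These are increasing bijections of $[0,K]$, and they coincide when $\rho=1$. When $\rho>1$, Bernoulli's inequality gives $\Phi_3<\Phi_2<\Phi_1$ on $(0,K)$.

\begin{Lemma}\label{twopoint}
Under Condition G, $0\le v_r'\le K$. If Condition C$_\rho$ also holds, then $v_r'(x,i)\ge\Phi_N(v_r'(y,i))$ for $0\le x\le y\le r$ and $i\in\cS$.
\end{Lemma}

The proof is a two-point maximum principle. Arguments of this kind were used for concavity by \citet{Korevaar1983}, and for approximate concavity by \citet{BucurSquassina2020}. We now let $r\to\infty$. Define
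\[
h(\vartheta,s)=\vartheta(s-1)^++(1-\vartheta)(1-s)^+,\qquad \vartheta\in[0,1],\ s\in[0,K].
\]

\begin{Theorem}\label{value}
Suppose Condition G holds. Put $v=(1+d)V$.

(i) The function $v$ is the unique bounded $C^2$ solution on $[0,\infty)\times\cS$ of
\begin{equation}\label{hjb}
av''+\mu v'-\delta_iv+Qv+\bar l(1-v')^+=0,\qquad v'(0,i)=K,\qquad 0\le v'\le K.
\end{equation}

(ii) Let $u=v'$. For every rule $\theta$, with $X=X^{\pi^\theta}$,
\begin{equation}\label{lossid}
(V-R_{\pi^\theta})(x,i)=\frac{\bar l}{1+d}\,\E_{(x,i)}\int_0^\infty e^{-\Lambda_t}h\big(\theta(X_t,\xi_t),u(X_t,\xi_t)\big)\dif t .
\end{equation}
In particular, $V-R_{\pi^\theta}\le A\sup h(\theta,u)$.

(iii) If Condition C$_\rho$ also holds, then $u(x,i)\to0$ as $x\to\infty$, and
\begin{equation}\label{key}
u(x,i)\ge\Phi_N\big(u(y,i)\big)\qquad\text{for }0\le x\le y,\ i\in\cS .
\end{equation}
\end{Theorem}

The identity \eqref{lossid} is a standard consequence of It\^o's formula; compare \citet{EisenbergKruhner2018}. The new part is \eqref{key}. The notation $v$ and $u$ is kept from now on.

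\section{The Suboptimality Results}\label{sec4}

Let $\Phi$ be an increasing bijection of $[0,K]$ with $\Phi(s)\le s$. With the convention $0/0=0$, define
\begin{align*}
\alpha(\Phi)&=\max_{0\le s\le K}\min\big\{(s-1)^+,(1-\Phi(s))^+\big\},\\
\gamma(\Phi)&=\max_{0\le s\le K}\frac{(s-1)^+(1-\Phi(s))^+}{(s-1)^++(1-\Phi(s))^+}.
\end{align*}
Write $\alpha_N=\alpha(\Phi_N)$ and $\gamma_N=\gamma(\Phi_N)$. Both vanish when $N=1$ or $\rho=1$.

\begin{Lemma}\label{constants}
The number $\alpha_N$ is the unique root in $[0,K-1)$ of $\Phi_N(1+\alpha)=1-\alpha$, and $\alpha_N/2\le\gamma_N\le\alpha_N$. With $\zeta=(\rho-1)/(\rho+1)$,
\[
\alpha_2=\frac{2\zeta(K-1)}{K+\sqrt{K^2-4\zeta^2(K-1)}},\qquad
\gamma_2=\frac{c+d}{1+d}\cdot\frac{\sqrt\rho-1}{\sqrt\rho+1}.
\]
For $\rho>1$ we have $0<\alpha_2<\alpha_3\le\frac12(\rho-1)\ln K$.
\end{Lemma}

\begin{Theorem}\label{upper}
In every model of $\mathcal M(N,\rho)$, the threshold rule $\theta$ with
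\[
b_i=\inf\{x\ge0:\ u(y,i)\le1+\alpha_N\text{ for all }y\ge x\}
\]
satisfies $V-R_{\pi^\theta}\le\alpha_NA$. There is also a rule $\theta\in\mathcal I$ with $V-R_{\pi^\theta}\le\gamma_NA$.
\end{Theorem}

We next construct two families of models in which these bounds are approached. They share the following ingredients.

Take $\delta,q,\kappa_0>0$, an integer $Z\ge2$ and a small $\eps>0$. All discount rates equal $\delta$. The chain is cyclic: it jumps from $i$ to $i+1$ at rate $q$, with regimes numbered modulo $N$. For an integer $m$ let $J_m=(m-\frac14,m+\frac14)$. Let $\kappa:\mathbb R\to[\kappa_0,\rho\kappa_0]$ be smooth, with
\[
\kappa=\kappa_0\ \text{ on $J_m$ for even }m,\qquad \kappa=\rho\kappa_0\ \text{ on $J_m$ for odd }m .
\]
Put $x_\eps=e^{(Z-1/2)/\eps}-1$. On $[0,x_\eps]$ let $\omega(x)$ be either $1+x$ or $1+x_\eps-x$. In both cases
\[
z(x)=\frac12+\eps\int_0^x\frac{\dif y}{\omega(y)}
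\]
maps $[0,x_\eps]$ increasingly onto $[\frac12,Z]$. All regimes have the same drift $\mu$. It satisfies $\mu'(x)=\delta-\kappa(z(x))$ on $[0,x_\eps]$, vanishes at the endpoint where $\omega=1$, and continues with constant slope beyond $x_\eps$. Hence Conditions G and C$_\rho$ hold, and
\begin{equation}\label{mubound}
|\mu|\le(\delta+\rho\kappa_0)\,\omega\qquad\text{on }[0,x_\eps].
\end{equation}

\medskip
\noindent\textbf{Example I} ($N\ge2$). Take $\omega(x)=1+x$, so that $\mu(0)=0$. Let $a(x,i)=1$ for $i<N$ and $a(x,N)=x_\eps^4$. With this example we associate the function
\[
\Psi_N(s)=K\Big(1+\rho\big((K/s)^{1/(N-1)}-1\big)\Big)^{-(N-1)},\qquad\Psi_N(0)=0 .
\]
Note that $\Psi_2=\Phi_2$, and that $\Psi_N\to\Phi_3$ pointwise as $N\to\infty$.

\medskip
\noindent\textbf{Example II} ($N=3$). Take $\omega(x)=1+x_\eps-x$. Let $\chi_i\ge0$ be a smooth function that is positive exactly on the intervals $(m,m+\frac52)$ with $m\equiv i\pmod3$. Let
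\[
a(x,i)=1+\eps^{-3/2}\chi_i(z(x))\,\omega(x)^2\qquad\text{on }[0,x_\eps].
\]
Beyond $x_\eps$, extend $a(\cdot,i)$ so that it is smooth, positive and eventually constant.

\begin{Remark}
The following picture motivates the examples and is not used in the proofs. Formally, $u/K$ is the probability that an auxiliary diffusion reaches zero before being killed at rate $k$. Equality in \eqref{key} for $N\ge3$ calls for two trips to zero of the same nonrandom duration, with the higher starting point exposed to the lower killing rate.

In Example I the diffusion waits where it is until regime $N$ arrives. The duration is Erlang distributed and becomes nonrandom as $N\to\infty$, a device familiar from \citet{Asmussen2002}. In Example II each regime change moves the diffusion from $J_m$ to $J_{m-2}$, much as in the ratchets surveyed by \citet{Reimann2002}. The even and the odd sites form two interleaved tracks that never merge. Three regimes thus produce arbitrarily many Erlang stages.
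\end{Remark}

In the next two lemmas, $\Psi=\Psi_N$ in Example I and $\Psi=\Phi_3$ in Example II. The first shows that \eqref{key} cannot be improved for two or three regimes.

\begin{Lemma}\label{profile}
Let $\delta,q>0$, $0<s<s+\eta<K$ and $p\in\mathbb N$. In either example one can choose $\kappa_0$, $Z$ and integers $1\le m_1<\dots<m_{2p}<Z$ with the following property. For all small $\eps$, on the interval
\[
I_j=\{x\in[0,x_\eps]:\ m_j-\tfrac18\le z(x)\le m_j\}
\]
we have $a(\cdot,1)=1$ and
\[
|u(\cdot,1)-\Psi(s)|\le\eta\quad\text{if $j$ is odd},\qquad |u(\cdot,1)-s|\le\eta\quad\text{if $j$ is even}.
\]
In Example I one may take $\kappa_0=q((K/s)^{1/(N-1)}-1)$.
\end{Lemma}

Let $I_j^0$ be the middle third of $I_j$ in the coordinate $z$.

\begin{Lemma}\label{local}
In the setting of Lemma \ref{profile}, the following holds for all small $\eps$, simultaneously for all $j$, all rules $\theta$, all $\pi\in\Pi(\theta)$ and all real $H$. If $h(\theta(x,1),u(x,1))\ge H$ on $I_j$, then
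\[
(V-R_\pi)(x,1)\ge A\,\frac{\delta}{\delta+q}\,(H-\eta)\qquad\text{for }x\in I_j^0 .
\]
\end{Lemma}

We can now state the main result.

\begin{Theorem}\label{main}
Let $N\ge1$, $\rho\ge1$ and $n\ge1$.

(i) We have
\[
\sup_{\mathcal M(N,\rho)}L(\mathcal T)=\sup_{\mathcal M(N,\rho)}L(\mathcal B_n)=\alpha_N,\qquad
\sup_{\mathcal M(N,\rho)}L(\mathcal I)=\sup_{\mathcal M(N,\rho)}L(\mathcal G_n)=\gamma_N .
\]
The suprema do not change if the chain is required to be irreducible, the coefficients smooth, and the drift and the discount rate independent of the regime.

(ii) Let $N\ge2$. Restrict the suprema to models with $\mu(0,i)\ge0$, or further to those whose volatility is also constant in each regime. The first two suprema then lie in $[\alpha(\Psi_N),\alpha_N]$, and the last two in $[\gamma(\Psi_N),\gamma_N]$. They equal $\alpha_2$ and $\gamma_2$ for $N=2$, and tend to $\alpha_3$ and $\gamma_3$ as $N\to\infty$.
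\end{Theorem}

Letting $\rho\to\infty$ shows that, under Condition G alone, the best band rule has the same worst case as a rule that ignores the surplus and the regime. This remains true when the slope of the drift is arbitrarily close to a constant.

\begin{Corollary}\label{infinite}
(i) Under Condition G, the constant rules $\theta=0$, $\theta=1$ and $\theta=1/K$ have $V-R_{\pi^\theta}$ at most $A$, $(K-1)A$ and $(1-1/K)A$, respectively.

(ii) Let $\delta,\eta>0$ and $n\ge1$. Consider the two-regime models with discount rate $\delta$, constant volatility in each regime, and a common drift satisfying $\mu(0)=0$ and $\delta-\eta\le\mu'<\delta$. Over these models,
\[
\sup L(\mathcal B_n)=\min\{1,K-1\},\qquad \sup L(\mathcal G_n)=1-\frac1K=\frac{c+d}{1+d}.
\]
\end{Corollary}

The criterion $L$ asks one rule to serve all initial states. The last result shows that a comparable loss remains when the rule is chosen for a known initial state.

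\begin{Theorem}\label{tuned}
Let $N\ge3$, $\rho\ge1$ and $\eta_0>0$. There are a model in $\mathcal M(N,\rho)$, which has a transient regime, and a state $(x_0,i_0)$ such that
\[
(V-R_{\pi^\theta})(x_0,i_0)\ge(\gamma_{N-1}-\eta_0)A\qquad\text{for every }\theta\in\mathcal I .
\]
\end{Theorem}

For $N\ge4$ we have $\gamma_{N-1}=\gamma_N\ge\alpha_N/2$. With minimal injections, knowing the initial state then leaves the worst case of $\mathcal I$ unchanged, and at most halves that of $\mathcal T$.

\section{Conclusion}

Under the slope condition, we have found the exact worst-case price of using dividend thresholds when the drift is not concave. It depends on the costs, on $\rho$, and on whether there are one, two, or at least three regimes. Adding a fixed number of bands does not reduce it, whereas intermediate dividend rates reduce it by a factor of at most two.

The results concern additive loss. The examples live on very long surplus scales and carry large financing costs that no strategy avoids, and we make no claim about relative error. For fixed $N\ge3$ under the additional restriction $\mu(0,i)\ge0$, we have only the bounds of Theorem \ref{main}(ii).

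\renewcommand{\theequation}{A-\arabic{equation}}
\renewcommand{\theTheorem}{A.\arabic{Theorem}}
\setcounter{equation}{0}\setcounter{Theorem}{0}
\section*{APPENDIX}
\subsection*{A.1\ \ Proofs for Section \ref{sec3}}

\pf{ of Lemma \ref{exist}}
Let $F(w)=\mu w'-(\delta_i+1/r)w+Qw+\bar l(1-w')^+$. For $w\in C^1([0,r])^N$, let $T(w)$ be the unique solution $g$ of the decoupled linear problem
\[
ag''-g=-w-F(w),\qquad g'(0,i)=K,\qquad g'(r,i)=0 .
\]
The map $T$ is continuous and sends bounded sets to sets bounded in $C^2$, so it is compact. By the Leray--Schauder theorem \citep[Theorem 11.3]{GilbargTrudinger}, $T$ has a fixed point if the solutions of $w=\lambda T(w)$, $0\le\lambda\le1$, form a bounded set. A fixed point solves \eqref{aux}.

A solution of $w=\lambda T(w)$ satisfies
\begin{equation}\label{homotopy}
aw''-(1-\lambda)w+\lambda F(w)=0,\qquad w'(0,i)=\lambda K,\qquad w'(r,i)=0 .
\end{equation}
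Fix a smooth $\phi$ that vanishes on $[\frac12,\infty)$ and has $\phi'(0)=K$. The derivative of $w-\lambda\phi$ is zero at both endpoints. At a maximum of $w-\lambda\phi$ over $[0,r]\times\cS$ we therefore have $w'=\lambda\phi'$, $w''\le\lambda\phi''$ and $Qw\le0$. At that point \eqref{homotopy} gives
\[
\big(1-\lambda+\lambda(\delta_i+1/r)\big)w\le a|\phi''|+|\mu\phi'|+\bar l(1+|\phi'|).
\]
The coefficient on the left is at least $\min\{1,\underline\delta\}$, and the right side is bounded independently of $r$ and $\lambda$. This bounds $w$ above, and the same argument at a minimum bounds it below.

For each $y>0$, \eqref{homotopy} now gives $|w''|\le B_y(1+|w'|)$ on $[0,y\wedge r]$, with $B_y$ independent of $r$ and $\lambda$. Gronwall's inequality bounds $w'$ there, and then $w''$ is bounded too. This proves all the assertions.\done

\medskip
The term $(1-v')^+$ is not differentiable. The next lemma takes the place of the differentiated equation.

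\begin{Lemma}\label{touch}
Let $\tilde v$ be a $C^2$ solution of \eqref{aux} or of \eqref{hjb}, and let $\tilde k=k+1/r$ or $\tilde k=k$ accordingly. Put $\tilde u=\tilde v'$, and let $f$ be a $C^2$ function of $x$. At an interior local maximum of $\tilde u(\cdot,i)-f$,
\[
\tilde k\tilde u-Q\tilde u\le(af')'+\mu f'+\bar l|f'| .
\]
At an interior local minimum, $\tilde k\tilde u-Q\tilde u\ge(af')'+\mu f'-\bar l|f'|$.
\end{Lemma}

\pf{}
We work in regime $i$. By the equation for $\tilde v$, the function $P=a(\tilde u'-f')+\bar l(1-\tilde u)^+$ is $C^1$, with
\[
P'=\tilde k\tilde u-Q\tilde u-\mu\tilde u'-(af')' .
\]
At a local maximum $x$ we have $\tilde u'(x)=f'(x)$. By the mean value theorem there are points $x_m\downarrow x$ with $\tilde u'(x_m)\le f'(x_m)$. Thus $P(x_m)-P(x)\le\bar l|\tilde u(x_m)-\tilde u(x)|$, which gives $P'(x)\le\bar l|f'(x)|$. The case of a minimum is symmetric.\done

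\pf{ of Lemma \ref{twopoint}}
In this proof $u=v_r'$, $\Phi=\Phi_N$ and $\tilde k=k+1/r>0$. Lemma \ref{touch} with $f=0$ says that
\begin{equation}\label{extrema}
\begin{aligned}
\tilde ku&\le Qu\quad\text{at interior local maxima of }u(\cdot,i),\\
\tilde ku&\ge Qu\quad\text{at interior local minima of }u(\cdot,i).
\end{aligned}
\end{equation}
A negative minimum of $u$ over $[0,r]\times\cS$ would be interior and would have $Qu\ge0$, contrary to \eqref{extrema}. So $u\ge0$. Likewise, a positive maximum of $u$ over $[x,r]\times\cS$ cannot be attained in $(x,r]$. Hence
\begin{equation}\label{envelope}
x\mapsto\max_ju(x,j)\quad\text{is nonincreasing.}
\end{equation}
This gives $u\le K$ and settles the case $N=1$.

Now let $N\ge2$ and assume Condition C$_\rho$, which is inherited by $\tilde k$. Suppose that the maximum of $\Phi(u(y,i))-u(x,i)$ over $0\le x\le y\le r$ and $i\in\cS$ is positive, and let $(x,y,i)$ attain it. Since $\Phi(s)\le s$, we have $0\le u(x,i)<u(y,i)\le K$. The boundary conditions then force $0<x<y<r$. As $\Phi$ is strictly increasing, $x$ is a local minimum and $y$ a local maximum of $u(\cdot,i)$.

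Let $N\ge3$. Then $\Phi$ is convex and $s\Phi'(s)=\rho\Phi(s)$. We use in turn \eqref{extrema}, convexity, maximality with respect to $i$, \eqref{extrema} again, and Condition C$_\rho$:
\begin{align*}
\rho\tilde k(y,i)\Phi(u(y,i))&\le\Phi'(u(y,i))\,Qu(y,i)\le Q(\Phi\circ u)(y,i)\\
&\le Qu(x,i)\le\tilde k(x,i)u(x,i)\le\rho\tilde k(y,i)u(x,i).
\end{align*}
This contradicts the positivity of the maximum.

Let $N=2$, and let $j$ be the other regime. Write $q=q_{ij}$, $k_0=\tilde k(y,i)$ and $s=u(y,i)$. By \eqref{envelope}, the larger of $u(x,i)$ and $u(x,j)$ is at least $s>u(x,i)$. It must therefore be $u(x,j)$, and \eqref{envelope} gives $u(x,j)\ge u(y,j)$. With \eqref{extrema} we obtain
\[
(q+k_0)s\le q\,u(y,j)\le q\,u(x,j)\le(q+\rho k_0)u(x,i).
\]
The first inequality shows that $q>0$ and $k_0/q\le K/s-1$. Since $t\mapsto(1+t)/(1+\rho t)$ is nonincreasing,
\[
u(x,i)\ge s\,\frac{1+k_0/q}{1+\rho k_0/q}\ge\frac{K}{1+\rho(K/s-1)}=\Phi_2(s).
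\]
This is again a contradiction.\done

\medskip
For $l\in[0,\bar l]$ put $\cA^lw=aw''+(\mu-l)w'-\delta_iw+Qw+l$.

\begin{Lemma}\label{verify}
Let $w$ be bounded and $C^2$, with $w'\le K$ and with $\cA^lw$ bounded uniformly in $l$. For every admissible $\pi$,
\[
(1+d)R_\pi(x,i)\le w(x,i)+\E_{(x,i)}\int_0^\infty e^{-\Lambda_t}\cA^{l_t}w(X^\pi_t,\xi_t)\dif t .
\]
Equality holds if $\pi=\pi^\theta$ and $w'(0,\cdot)=K$.
\end{Lemma}

\pf{}
Write $X=X^\pi$, let $C^c$ be the continuous part of $C$, and set
\[
Y_t=\int_0^te^{-\Lambda_s}w'(X_s,\xi_s)\dif C^c_s+\sum_{0\le s\le t}e^{-\Lambda_s}\big(w(X_s,\xi_s)-w(X_{s-},\xi_s)\big).
\]
Then $Y_t\le K\int_{[0,t]}e^{-\Lambda_s}\dif C_s$, with equality in the stated case. By It\^o's formula,
\[
e^{-\Lambda_t}w(X_t,\xi_t)-w(x,i)-\int_0^te^{-\Lambda_s}\big(\cA^{l_s}w(X_s,\xi_s)-l_s\big)\dif s-Y_t
\]
is a local martingale starting at $0$. Take expectations along a localizing sequence of bounded stopping times. Then pass to the limit, by monotone convergence in the integral against $C$ and by dominated convergence in the other terms.\done

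\pf{ of Theorem \ref{value}}
By Lemma \ref{exist} and the Arzel\`a--Ascoli theorem, $v_r$ converges locally in $C^1$ along some sequence $r\to\infty$. By \eqref{aux} it also converges locally in $C^2$. By Lemma \ref{twopoint} the limit is a bounded solution of \eqref{hjb}, and under Condition C$_\rho$ its derivative satisfies \eqref{key}.

Let $w$ be any bounded $C^2$ solution of \eqref{hjb}. Then
\begin{equation}\label{defect}
\cA^lw=l(1-w')-\bar l(1-w')^+=-\bar l\,h(l/\bar l,w')\le0 .
\end{equation}
Lemma \ref{verify} gives $(1+d)R_\pi\le w$ for all admissible $\pi$, with equality for $\pi^\theta$ when $\theta=I\{w'\le1\}$. Hence $w=(1+d)V$. This proves (i) and \eqref{key}, and the equality case of Lemma \ref{verify} proves (ii).

Finally, $v$ is bounded and $u\ge0$, so $\inf_xu(x,i)=0$. By \eqref{key}, $\Phi_N(u(y,i))\to0$ as $y\to\infty$, and hence $u(y,i)\to0$.\done

\subsection*{A.2\ \ Proofs for Section \ref{sec4}}

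\pf{ of Lemma \ref{constants}}
The equation $s+\Phi_N(s)=2$ has a unique root, which lies in $[1,K)$. At this root the nondecreasing function $(s-1)^+$ meets the nonincreasing function $(1-\Phi_N(s))^+$, so the root is $1+\alpha_N$. Taking $s=1+\alpha_N$ gives $\gamma_N\ge\alpha_N/2$, and $\gamma_N\le\alpha_N$ is immediate.

For $N=2$ the equation for $\alpha$ is $K\alpha=\zeta(K-1+\alpha^2)$, and $\alpha_2$ is its root below $1$. For $N=3$ it reads $(\rho-1)\ln K=\rho\ln(1+\alpha)-\ln(1-\alpha)$, whose right side is at least $2\alpha$. The inequalities $0<\alpha_2<\alpha_3$ follow from $\Phi_3<\Phi_2<\Phi_1$.

To compute $\gamma_2$, let $\rho>1$ and $\Phi_2(s)<1<s$. Put $y_1=1-1/s$ and $y_2=1/\Phi_2(s)-1$. The pair $(y_1,y_2)$ ranges over all positive solutions of $\rho y_1+y_2=(\rho-1)(1-1/K)$. The quotient defining $\gamma_2$ equals $(1/y_1+1/y_2)^{-1}$. By the Cauchy--Schwarz inequality its maximum is $(\rho-1)(1-1/K)/(1+\sqrt\rho)^2$, as claimed.\done

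\pf{ of Theorem \ref{upper}}
Each $b_i$ is finite because $u(x,i)\to0$. For $x\ge b_i$ we have $u(x,i)\le1+\alpha_N$. For $x<b_i$ there is $y\ge x$ with $u(y,i)>1+\alpha_N$, so \eqref{key} gives $u(x,i)\ge\Phi_N(1+\alpha_N)=1-\alpha_N$. In both cases $h(\theta,u)\le\alpha_N$, and Theorem \ref{value}(ii) proves the first assertion.

If $N=1$ or $\rho=1$, the same rule proves the second assertion. Otherwise $\Phi_N(1)<1$, and
\[
\vartheta(s)=\frac{(1-\Phi_N(s))^+}{(s-1)^++(1-\Phi_N(s))^+}
\]
is well defined and nonincreasing on $[0,K]$. Let $\bar u(x,i)=\sup_{y\ge x}u(y,i)$ and $\theta=\vartheta(\bar u)$. Then $\theta\in\mathcal I$, and $\Phi_N(\bar u)\le u\le\bar u$ by \eqref{key}. At most one of the two terms of $h$ is nonzero, so
\[
h(\theta,u)\le\max\big\{\theta(\bar u-1)^+,(1-\theta)(1-\Phi_N(\bar u))^+\big\}\le\gamma_N .
\]
Theorem \ref{value}(ii) applies again.\done

\pf{ of Lemma \ref{profile}}
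In Steps 1 to 4, all parameters other than $\eps$ are fixed and limits are taken as $\eps\to0$. Define $U_i:[\frac12,Z]\to[0,K]$ by $U_i(z(x))=u(x,i)$. In Example I, Steps 1 and 2 concern only the regimes $i<N$, for which we set $\chi_i=0$.

\smallskip
\emph{Step 1: an inequality in the coordinate $z$.}
Let $f\ge0$ be a $C^2$ function on $[\frac12,Z]$ that does not depend on $\eps$, and put $F(x)=f(z(x))$. Then
\[
F'=\frac{\eps f'}{\omega},\qquad aF'=\frac{\eps f'}{\omega}+\eps^{-1/2}\omega\chi_if' ,
\]
where $f'$ and $\chi_i$ are evaluated at $z(x)$. We have $\omega\ge1$ and $|\omega'|=1$, with $\omega'=-1$ in Example II. Together with \eqref{mubound}, this gives, uniformly on $[0,x_\eps]$,
\[
(aF')'=-\eps^{-1/2}\chi_if'+O(\eps^{1/2}),\qquad |\mu F'|+\bar l|F'|=O(\eps).
\]
Let $\beta\in[0,K]$, and suppose that $|U_i-\beta|-f$ has a positive interior local maximum. At that point either $U_i>\beta$ and $U_i-f$ has a local maximum, or $U_i<\beta$ and $U_i+f$ has a local minimum. Note that $ku-Qu=(q+\kappa)U_i-qU_{i+1}$. In both cases Lemma \ref{touch}, applied with $\pm F$, shows that at this point
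\begin{equation}\label{barrier}
(q+\kappa)|U_i-\beta|\le|qU_{i+1}-(q+\kappa)\beta|-\eps^{-1/2}\chi_if'+O(\eps^{1/2}).
\end{equation}

\smallskip
\emph{Step 2: two ways of propagating a limit.}
We prove the following statements for intervals contained in $[\frac12,Z]$.
\begin{itemize}
\item[(a)] If $\chi_i>0$ on $[z_0,z_1)$ and $U_i(z_0)\to\beta$, then $U_i\to\beta$ locally uniformly on $[z_0,z_1)$.
\item[(b)] If $\chi_i=0$ on $[m-\frac14,m]$ and $U_{i+1}$ tends to a constant $\hat\beta$ locally uniformly on $J_m$, then $U_i\to\beta:=q\hat\beta/(q+\kappa(m))$ locally uniformly on $J_m$.
\end{itemize}
For (a), fix $z_2\in(z_0,z_1)$ and $\lambda>0$, and take $f(z)=Ke^{\lambda(z-z_2)}$. For small $\eps$ we have $|U_i-\beta|\le f$ at $z_0$ and at $z_2$. Also, the right side of \eqref{barrier} is then negative throughout $[z_0,z_2]$. Hence $|U_i-\beta|\le f$ on $[z_0,z_2]$. Since $\lambda$ and $z_2$ are arbitrary, (a) follows.

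For (b), fix $0<t_1<t_2<\frac14$. Choose $f\ge0$ that vanishes on $[m-t_1,m+t_1]$, equals $K$ at $m\pm t_2$, and is nondecreasing on $[m,m+t_2]$. On $[m-t_2,m+t_2]$ we have $\chi_if'\ge0$, and $qU_{i+1}-(q+\kappa)\beta\to0$ uniformly. If the maximum of $|U_i-\beta|-f$ over this interval is positive, it is interior, and \eqref{barrier} shows that it is $o(1)$. So $U_i\to\beta$ uniformly on $[m-t_1,m+t_1]$.

\smallskip
\emph{Step 3: Example I.}
In regime $N$, \eqref{hjb} reads
\[
x_\eps^4u'+\mu u+\bar l(1-u)^+=\delta v-Qv .
\]
The derivative of the right side is at most $(\delta+q)K$ in absolute value. On $[0,x_\eps^2]$ we also have $\mu=O(x_\eps^2)$, because $\mu(0)=0$ and $\mu'$ is bounded. The oscillation of $u'(\cdot,N)$ on this interval is therefore $O(x_\eps^{-2})$. By the mean value theorem, $|u'(\cdot,N)|\le Kx_\eps^{-2}$ at one of its points. So $u'(\cdot,N)=O(x_\eps^{-2})$ on the whole interval.

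Since $u(0,N)=K$, it follows that $U_N=K+O(x_\eps^{-1})$ uniformly. Applying (b) to $i=N-1,\dots,1$ in turn gives, for $1\le m<Z$,
\begin{equation}\label{limitI}
U_1\to K(1+\kappa(m)/q)^{-(N-1)}\qquad\text{locally uniformly on }J_m .
\end{equation}

\smallskip
\emph{Step 4: Example II.}
Let $\beta_m=K(1+\kappa(m)/q)^{-\lceil m/2\rceil}$. Then $\beta_{-1}=\beta_0=K$ and $\beta_m=q\beta_{m-2}/(q+\kappa(m))$. Recall that regimes are numbered modulo $3$. We claim that, for $-1\le m\le Z-3$,
\begin{equation}\label{limitII}
U_m\to\beta_m\qquad\text{locally uniformly on }(m-\tfrac14,m+\tfrac52)\cap[\tfrac12,Z].
\end{equation}
For $m=-1$ and $m=0$ this follows from (a), because $U_m(\frac12)=K$ and $\chi_m>0$ on $[\frac12,m+\frac52)$.

Let $m\ge1$, and assume \eqref{limitII} for $m-2$. Then $U_{m+1}=U_{m-2}\to\beta_{m-2}$ uniformly on $J_m$. Since $\chi_m=0$ on $[m-\frac12,m]$, (b) gives $U_m\to\beta_m$ locally uniformly on $J_m$. Statement (a) with $z_0=m+\frac18$ extends the convergence to $(m-\frac14,m+\frac52)$. This proves \eqref{limitII}.

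\smallskip
\emph{Step 5: choice of the parameters.}
In Example I take $\kappa_0$ as in the statement, $m_j=j$ and $Z=2p+1$. The limit in \eqref{limitI} is $s$ for even $m$ and $\Psi_N(s)$ for odd $m$, as required.

In Example II take a large integer $M$ and set
\[
\kappa_0=\frac{q\ln(K/s)}{3M},\qquad m_j=6M+3j-2,\qquad Z=m_{2p}+3 .
\]
Each $m_j$ is congruent to $1$ modulo $3$, so $a(\cdot,1)=1$ on $I_j$. Also $m_j$ has the parity of $j$. As $M\to\infty$, $\beta_{m_j}$ tends to $s$ for even $j$ and to $K(s/K)^\rho$ for odd $j$. Fix $M$ so that all $2p$ errors are below $\eta/2$, and then apply \eqref{limitII}.\done

\pf{ of Lemma \ref{local}}
Since $V\ge R_\pi$ and $h\le K$, we may assume $\eta<H\le K$. Fix a smooth $g$ with values in $[0,1]$ that is supported in $(m_j-\frac18,m_j)$ and equals $1$ on the middle third of this interval. Define
\[
G(x,1)=\frac{\bar l(H-\eta)}{\delta+q}\,g(z(x))\qquad\text{for }x\in I_j,
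\]
and $G=0$ at all other states. Put $w=v-G$.

On $I_j\times\{1\}$ we have $a=1$, and $G'$, $G''$ and $\mu G'$ are $O(\eps)$ uniformly in $H$. Also $u\le s+\eta<K$ there, so $w'\le K$ everywhere once $\eps$ is small. Take $l=\bar l\theta(x,i)$. On $I_j\times\{1\}$, \eqref{defect} gives
\[
\cA^lw\le-\bar lH+(\delta+q)G+O(\eps)\le-\bar l\eta+O(\eps),
\]
which is negative for small $\eps$, independently of $\theta$ and $H$. At all other states, $\cA^lw=\cA^lv-QG\le0$. By Lemma \ref{verify}, $(1+d)R_\pi\le v-G$ for every $\pi\in\Pi(\theta)$. On $I_j^0\times\{1\}$ this is the asserted inequality.\done

\pf{ of Theorem \ref{main}}
Theorem \ref{upper} gives $0\le L(\mathcal B_n)\le L(\mathcal T)\le\alpha_N$ and $0\le L(\mathcal G_n)\le L(\mathcal I)\le\gamma_N$. It remains to bound $L(\mathcal B_n)$ and $L(\mathcal G_n)$ from below when $N\ge2$ and $\rho>1$.

Consider either example, with its function $\Psi$. Let $(\Theta,E)$ be $(\mathcal B_n,\{0,1\})$ or $(\mathcal G_n,[0,1])$, and put
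\[
D(s)=\min_{\vartheta\in E}\max\big\{\vartheta(s-1)^+,(1-\vartheta)(1-\Psi(s))^+\big\}.
\]
The maximum of $D$ is $\alpha(\Psi)$ in the first case and $\gamma(\Psi)$ in the second. It is positive, so it is attained at some $s\in(1,K)$. Apply Lemmas \ref{profile} and \ref{local} with this $s$, with $\eta<K-s$, and with $p>n/\eta$.

Let $\theta\in\Theta$. The convex hulls of the $p$ sets $I_{2j-1}\cup I_{2j}$ are disjoint. On one of these sets, therefore, the oscillation of $\theta(\cdot,1)$ is at most $n/p<\eta$. Let $\vartheta\in E$ be a value that $\theta(\cdot,1)$ takes on it. The function $h$ is Lipschitz with constant $K$ in its first argument and constant $1$ in its second. Hence, in regime $1$,
\begin{align*}
h(\theta,u)&\ge(1-\vartheta)(1-\Psi(s))^+-(K+1)\eta&&\text{on }I_{2j-1},\\
h(\theta,u)&\ge\vartheta(s-1)^+-(K+1)\eta&&\text{on }I_{2j}.
\end{align*}
One of the two right sides is at least $D(s)-(K+1)\eta$. Lemma \ref{local} yields
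\begin{equation}\label{lower}
L(\Theta)\ge\frac{\delta}{\delta+q}\big(D(s)-(K+2)\eta\big).
\end{equation}
Here $q$ and $\eta$ can be arbitrarily small. Example I therefore gives the lower bounds $\alpha(\Psi_N)$ and $\gamma(\Psi_N)$. Since $\Psi_2=\Phi_2$, this proves (i) for $N=2$. Evaluating at the points $s$ that are maximizers for $\Phi_3$ shows that $\liminf_N\alpha(\Psi_N)\ge\alpha_3$ and $\liminf_N\gamma(\Psi_N)\ge\gamma_3$. This completes (ii). Example II proves (i) for $N=3$.

For $N>3$, replace regime $3$ of Example II by $N-2$ identical copies. Each is entered from regime $2$ at rate $q/(N-2)$ and left for regime $1$ at rate $q$. Assigning $v(\cdot,3)$ to every copy gives a solution of \eqref{hjb}, so $v(\cdot,1)$ is unchanged by Theorem \ref{value}(i). The proof of Lemma \ref{local} uses only this function, the coefficients of regime $1$ and its exit rate $q$. Thus \eqref{lower} still holds.\done

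\pf{ of Corollary \ref{infinite}}
For $s\in[0,K]$ we have $h(\vartheta,s)\le\max\{\vartheta(K-1),1-\vartheta\}$. With Theorem \ref{value}(ii), this proves (i) and the upper bounds in (ii).

By Lemma \ref{constants}, $\alpha_2\to\min\{1,K-1\}$ and $\gamma_2\to1-1/K$ as $\rho\to\infty$. For each fixed $\rho$, \eqref{lower} shows that $\alpha_2$ and $\gamma_2$ are approached in Example I with $N=2$ and $q\to0$. In these models $0<\delta-\mu'\le\rho\kappa_0\le\rho q(K-1)$, which is at most the given $\eta$ once $q$ is small.\done

\pf{ of Theorem \ref{tuned}}
We may assume $\rho>1$. Let $s\in(1,K)$ be a maximizer in the definition of $\gamma_{N-1}$, and put $\hat s=\Phi_{N-1}(s)<1$. Take the model with $N-1$ regimes from the proof of Theorem \ref{main}(i), now with $p=1$. Fix small $q$ and $\eta$, and then fix $\eps$ so that Lemmas \ref{profile} and \ref{local} apply.

Let $\theta\in\mathcal I$ and $\vartheta=\theta(\max I_1,1)$. Then $\theta(\cdot,1)\le\vartheta$ on $I_1$ and $\theta(\cdot,1)\ge\vartheta$ on $I_2$. By Lemma \ref{local},
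\begin{equation}\label{twozones}
\frac{\delta+q}{\delta A}\,(V-R_{\pi^\theta})(x,1)\ge
\begin{cases}(1-\vartheta)(1-\hat s)-2\eta,&x\in I_1^0,\\ \vartheta(s-1)-2\eta,&x\in I_2^0 .\end{cases}
\end{equation}
Give the two cases the weights $p_1=(s-1)/(s-\hat s)$ and $p_2=(1-\hat s)/(s-\hat s)$. The weighted average of the right side is $\gamma_{N-1}-2\eta$, whatever the value of $\vartheta$.

We now add a regime that sends the surplus to the two intervals with nearly these probabilities. Diffusions with a prescribed law at an exponential time are studied in general by \citet{CoxHobsonObloj2011}; here a direct argument suffices.

Choose interior points $x_j\in I_j^0$, and put $x_0=p_1x_1+p_2x_2$. Let $\psi\ge0$ be smooth and positive exactly on $(x_1,x_2)$. The new regime $i_0$ is never entered, and it is left for regime $1$ at rate $\lambda$. It has discount rate $\delta$, zero drift, and $a(x,i_0)=1+\lambda^2\psi(x)$. The enlarged model belongs to $\mathcal M(N,\rho)$, and \eqref{twozones} is unaffected.

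Start from $(x_0,i_0)$. Write $X=X^{\pi^\theta}$, and let $\tau$ be the first jump time of $\xi$. By \eqref{lossid} and the Markov property,
\begin{equation}\label{restart}
(V-R_{\pi^\theta})(x_0,i_0)\ge\E\big[e^{-\delta\tau}(V-R_{\pi^\theta})(X_\tau,1)\big].
\end{equation}
Up to time $\tau$, the process $X$ coincides with a one-regime diffusion that is independent of $\tau$. For $\phi\in C^2$ with compact support in $(0,\infty)$, It\^o's formula therefore gives
\begin{align*}
\E\phi(X_\tau)-\phi(x_0)&=\lambda^{-1}\E\big[(a\phi''-\bar l\theta\phi')(X_\tau,i_0)\big]\\
&=\lambda\,\E\big[(\psi\phi'')(X_\tau)\big]+O(1/\lambda),
\end{align*}
uniformly in $\theta$.

Let $\nu$ be a vague limit of the laws of $X_\tau$, along any sequence $\lambda\to\infty$ and any sequence of rules. If $\phi$ is affine on $[x_1,x_2]$, the last identity gives $\int\phi\,\dif\nu=\phi(x_0)$. So $\nu$ is a probability measure on $[x_1,x_2]$ with mean $x_0$. Taking $\phi''=1$ on $[x_1,x_2]$ and dividing by $\lambda$ gives $\int\psi\,\dif\nu=0$. Hence $\nu$ puts mass $p_j$ at $x_j$ for $j=1,2$.

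Since the sequences were arbitrary and $\E\tau=1/\lambda$, it follows that $\E[e^{-\delta\tau}I\{X_\tau\in I_j^0\}]\to p_j$ uniformly in $\theta$. By \eqref{twozones}, \eqref{restart} and $V\ge R_{\pi^\theta}$,
\[
\liminf_{\lambda\to\infty}\ \inf_{\theta\in\mathcal I}\,(V-R_{\pi^\theta})(x_0,i_0)\ge A\,\frac{\delta}{\delta+q}\,(\gamma_{N-1}-2\eta).
\]
For small $q$ and $\eta$ the right side exceeds $(\gamma_{N-1}-\eta_0)A$, and any large $\lambda$ gives the required model.\done

\begin{thebibliography}{99}

\bibitem[Asmussen et~al.(2002)]{Asmussen2002}
Asmussen, S., Avram, F., and Usabel, M. (2002). Erlangian approximations for finite-horizon ruin probabilities. {\em ASTIN Bulletin}, 32:267--281.

\bibitem[Bucur and Squassina(2020)]{BucurSquassina2020}
Bucur, C. and Squassina, M. (2020). Approximate convexity principles and applications to PDEs in convex domains. {\em Nonlinear Analysis}, 192:111661.

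\bibitem[Cohen and Young(2020)]{CohenYoung2020}
Cohen, A. and Young, V.~R. (2020). Optimal dividend problem: asymptotic analysis. arXiv:2007.10834.

\bibitem[Cox et~al.(2011)]{CoxHobsonObloj2011}
Cox, A. M.~G., Hobson, D., and Ob{\l}\'oj, J. (2011). Time-homogeneous diffusions with a given marginal at a random time. {\em ESAIM: Probability and Statistics}, 15:S11--S24.

\bibitem[Eisenberg and Kr\"uhner(2018)]{EisenbergKruhner2018}
Eisenberg, J. and Kr\"uhner, P. (2018). Suboptimal control of dividends under exponential utility. arXiv:1809.01983.

\bibitem[Gao et~al.(2026)]{Gao2026}
Gao, Z., Wang, Y., Wu, P., and Zhou, X. (2026). Optimal and non-optimal single-threshold dividend strategies for a threshold diffusion with a bounded dividend rate. arXiv:2612.16203.

\bibitem[Gilbarg and Trudinger(1983)]{GilbargTrudinger}
Gilbarg, D. and Trudinger, N.~S. (1983). {\em Elliptic Partial Differential Equations of Second Order}, 2nd edition. Springer, Berlin.

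\bibitem[Gu\'erin et~al.(2026)]{Guerin2026}
Gu\'erin, H., Mata, D., Renaud, J.-F., and Roch, A. (2026). Optimization of capital injections and absolutely continuous dividend payments in a diffusion model. arXiv:2609.05440.

\bibitem[Jiang and Pistorius(2012)]{JiangPistorius2012}
Jiang, Z. and Pistorius, M. (2012). Optimal dividend distribution under Markov regime switching. {\em Finance and Stochastics}, 16:449--476.

\bibitem[Korevaar(1983)]{Korevaar1983}
Korevaar, N.~J. (1983). Convex solutions to nonlinear elliptic and parabolic boundary value problems. {\em Indiana University Mathematics Journal}, 32:603--614.

\bibitem[Mata L\'opez et~al.(2023)]{Mata2023}
Mata L\'opez, D., Noba, K., P\'erez, J.-L., and Yamazaki, K. (2023). Optimal dividends and capital injection: a general L\'evy model with extensions to regime-switching models. arXiv:2306.12374.

\bibitem[Noba(2026)]{Noba2026}
Noba, K. (2026). Stochastic control with dividend payments and capital injections for Markov additive processes. arXiv:2604.00190.

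\bibitem[Noba et~al.(2020)]{NobaPerezYu2020}
Noba, K., P\'erez, J.-L., and Yu, X. (2020). On the bail-out dividend problem for spectrally negative Markov additive models. {\em SIAM Journal on Control and Optimization}, 58:1049--1076.

\bibitem[Reimann(2002)]{Reimann2002}
Reimann, P. (2002). Brownian motors: noisy transport far from equilibrium. {\em Physics Reports}, 361:57--265.

\bibitem[Shreve et~al.(1984)]{ShreveLehoczkyGaver1984}
Shreve, S.~E., Lehoczky, J.~P., and Gaver, D.~P. (1984). Optimal consumption for general diffusions with absorbing and reflecting barriers. {\em SIAM Journal on Control and Optimization}, 22:55--75.

\bibitem[Sotomayor and Cadenillas(2011)]{SotomayorCadenillas2011}
Sotomayor, L.~R. and Cadenillas, A. (2011). Classical and singular stochastic control for the optimal dividend policy when there is regime switching. {\em Insurance: Mathematics and Economics}, 48:344--354.

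\bibitem[Zhu and Chen(2013)]{ZhuChen2013}
Zhu, J. and Chen, F. (2013). Dividend optimization for regime-switching general diffusions. {\em Insurance: Mathematics and Economics}, 53:439--456.

\bibitem[Zhu and Yang(2016a)]{ZhuYang2016a}
Zhu, J. and Yang, H. (2016a). Optimal financing and dividend distribution in a general diffusion model with regime switching. {\em Advances in Applied Probability}, 48:406--422. arXiv:1506.08360.

\bibitem[Zhu and Yang(2016b)]{ZhuYang2016b}
Zhu, J. and Yang, H. (2016b). Optimal capital injection and dividend distribution for growth restricted diffusion models with bankruptcy. {\em Insurance: Mathematics and Economics}, 70:259--271.

\bibitem[Zvonkin(1974)]{Zvonkin1974}
Zvonkin, A.~K. (1974). A transformation of the phase space of a diffusion process that removes the drift. {\em Mathematics of the USSR-Sbornik}, 22:129--149.

\end{thebibliography}
\end{document}
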